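# Adaptive Matrix Learning Rates: The Optimal Competitive Ratio under Approximately Monotone Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ito, Tsuchiya and Honda (2024) showed that a scalar learning rate can be tuned online with competitive ratio $\Theta(\sqrt\xi)$ when the penalty coefficients are $\xi$-approximately non-increasing. We ask what happens when the learning rate and the coefficients are $d\times d$ matrices, as in full-matrix AdaGrad and one-sided Shampoo. For $\xi=1$, a closed-form rule is $\sqrt2$-competitive in every dimension. For every fixed $\xi>1$, however, the optimal ratio is $\Theta(\log d)$. For all $\xi\ge2$ we determine the ratio up to universal constants: it is $\xi\max\{1,\log(d/\xi^2)\}$ if $\xi\le\sqrt d$, and $\sqrt\xi\,d^{1/4}$ otherwise. The closed-form rule can lose almost $\sqrt d$ at constant $\xi$. We give a different explicit extension of stability-penalty matching with ratio $O(\xi\log d)$, and derive regret bounds for preconditioned gradient descent on moving domains.

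## 1 Introduction

Many adaptive online learning algorithms use a matrix as their learning rate. Given the gradient $G_t$ at the current decision $W_t\in\mathbb R^{d\times k}$, they move to

$$W_{t+1}\in\arg\min_{W\in\mathcal W_{t+1}}\Big\{\langle G_t,W\rangle+\tfrac12\|W-W_t\|_{B_t}^2\Big\}.\tag{1}$$

Here $\mathcal W_{t+1}$ is a convex domain, $\|W\|_B^2=\operatorname{tr}(W^\top BW)$, and $0=B_0\preceq B_1\preceq\cdots$ are inverse learning rates. Examples are full-matrix AdaGrad (Duchi et al., 2011) and one-sided Shampoo (Xie et al., 2025). The usual analysis bounds the regret $R_T$ by

$$2R_T\le\underbrace{\sum_{t=1}^T\langle Z_t,B_t^{-1}\rangle}_{\text{stability}}+\underbrace{\sum_{t=1}^T\langle H_t,B_t-B_{t-1}\rangle}_{\text{penalty}},\tag{2}$$

where $Z_t=G_tG_t^\top$ and $H_t$ bounds the squared width of $\mathcal W_t$ in each direction.

For $d=1$, Ito, Tsuchiya and Honda (2024) studied the minimization of (2) as an online problem. They proved that the optimal competitive ratio is $\Theta(\sqrt\xi)$ if $H_t\le\xi H_s$ for all $s<t$. Their rule, *stability-penalty matching* (SPM), attains this ratio. Their analysis replaces $H_t$ by the running minimum $\min_{s\le t}H_s$, which is monotone and within a factor $\xi$ of $H_t$.

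Positive definite matrices have no running minimum, because the Loewner order is not a lattice. This paper asks whether the $\sqrt\xi$ law holds nevertheless, and what replaces it if it does not. The guarantees for matrix learning rates that we know of keep the penalty fixed over time (McMahan and Streeter, 2010; Gupta et al., 2017; Xie et al., 2025), so they do not address this question. Appendix A discusses further literature.

### 1.1 Main contribution

Let $\mathrm{CR}(d,\xi)$ be the best competitive ratio for minimizing (2) over inputs of any length with $H_t\preceq\xi H_s$ for all $s<t$. Throughout,

$$m=\min\{\xi,\sqrt d\},\qquad\log_+x=\max\{1,\log x\}.$$

**Theorem 1.** *There is a universal $c>0$ such that, for all $d\ge1$ and $\xi\ge1$,*
$$\mathrm{CR}(d,\xi)\ge c\sqrt{(\xi-1)\,m}\;\log_+(d/m^2).$$
*The bound also holds for randomized policies.*

**Theorem 2.** *There is a universal $C$ such that, for all $d\ge1$ and $\xi\ge1$,*
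$$\mathrm{CR}(d,\xi)\le C\sqrt{\xi\,m}\;\log_+(d/m^2).$$

The bounds match whenever $\xi$ is bounded away from $1$.

*Table 1: Optimal competitive ratios.*

| Penalties | Scalars (Ito et al., 2024) | $d\times d$ matrices (this paper) |
|---|---|---|
| $\xi=1$ | $\Theta(1)$ | at most $\sqrt2$ |
| fixed $\xi>1$ | $\Theta(1)$ | $\Theta(\log_+d)$ |
| $2\le\xi\le\sqrt d$ | $\Theta(\sqrt\xi)$ | $\Theta(\xi\log_+(d/\xi^2))$ |
| $\xi\ge\max\{2,\sqrt d\}$ | $\Theta(\sqrt\xi)$ | $\Theta(\sqrt\xi\,d^{1/4})$ |

The scalar law thus fails in two ways. An arbitrarily small violation of monotonicity makes the ratio unbounded in the dimension. In high dimension, the exponent of $\xi$ also doubles. Neither effect occurs for diagonal inputs, which split into $d$ scalar problems.

Theorem 2 is proved by a minimax argument and is not constructive. Section 3 also gives two explicit rules. Rule 1 has a closed form and is $\sqrt2$-competitive for $\xi=1$, but it can be polynomially bad for constant $\xi$. Rule 2 reduces to a rescaling of SPM when $d=1$. It has the optimal order for every fixed $\xi>1$, and uniformly for $2\le\xi\le d^{0.49}$.

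### 1.2 Application: regret bounds on moving domains

In (1), $B_t$ is needed only after $G_t$ has been observed, so both rules apply directly. The resulting regret bound allows the gradients to be split, in hindsight, among the domains seen so far. Each part then pays the AdaGrad bound of its own domain. Section 4 gives the statement.

## 2 Problem Setup

Write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. An *input* is a finite sequence of $d\times d$ matrices $Z_t\succeq0$ and $H_t\succ0$. A *schedule* is a sequence $0=B_0\preceq B_1\preceq\dots\preceq B_T$. Its cost $F(B_{1:T})$ is the right-hand side of (2), and $F^*$ is the infimum of this cost over schedules.

For singular $B$ we set $\langle Z,B^{-1}\rangle=\lim_{\varepsilon\downarrow0}\langle Z,(B+\varepsilon I)^{-1}\rangle$. Equivalently,

$$\langle GG^\top,B^{-1}\rangle=\sup_{\Upsilon}\big\{2\langle G,\Upsilon\rangle-\|\Upsilon\|_B^2\big\}.\tag{3}$$

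Thus $F$ is convex and lower semicontinuous. Adding $\varepsilon I$ to a schedule shows that $F^*$ is also the infimum over positive definite schedules.

**Definition 1.** An input is *$\xi$-admissible* if $H_t\preceq\xi H_s$ for all $s<t$. A *policy* $\pi$ produces a schedule in which $B_t$ depends only on $(Z_{1:t},H_{1:t})$, and $F^\pi$ denotes its cost. We let $\mathrm{CR}(d,\xi)$ be the infimum of all $\kappa$ for which some policy has $F^\pi\le\kappa F^*$ on every $\xi$-admissible input.

**Remark 1 (scope).** As in the scalar theory, schedules are compared on a fixed input. Our lower bounds therefore concern the bound (2) and not the regret itself. The hard inputs have length exponential in a power of $d$. We do not determine the optimal ratio at a given horizon (see Remark 2), or its exact order as $\xi\downarrow1$ jointly with $d\to\infty$.

We often use the following consequence of Cauchy–Schwarz, valid for $V\succeq0$:

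$$\Big(\sum_{i=1}^pA_i\Big)V\Big(\sum_{i=1}^pA_i\Big)^{\!\top}\preceq p\sum_{i=1}^pA_iVA_i^\top.\tag{4}$$

## 3 Stability-Penalty Matching for Matrices

**Rule 1.** Let $B_t\succeq0$ be the solution of

$$B_tH_tB_t=B_{t-1}H_tB_{t-1}+2Z_t.\tag{5}$$

That is, $H_t^{1/2}B_tH_t^{1/2}=\big((H_t^{1/2}B_{t-1}H_t^{1/2})^2+2H_t^{1/2}Z_tH_t^{1/2}\big)^{1/2}$.

**Rule 2.** Let $J=\lceil\log_2d\rceil$. For each round $s$, keep a weight $w_s$ and matrices $(D_{s,0},\dots,D_{s,J})$, initialized in round $s$ to $(I,0,\dots,0)$. In round $t$, write

$$X_s=\frac1d\sum_{j=0}^J2^jD_{s,j},\qquad\tilde B=\sum_{s\le t}w_sH_s^{-1/2}X_sH_s^{-1/2},\qquad Y^{(s)}=H_s^{-1/2}\tilde B^{-1}Z_t\tilde B^{-1}H_s^{-1/2}.$$

If $Z_t=0$, set $w_t=0$ and change nothing. Otherwise run the following system for one unit of time, simultaneously for all $s\le t$:

$$\dot D_{s,j}=\Phi_{s,j-1}-\Phi_{s,j},\qquad\Phi_{s,j}=\begin{cases}D_{s,j}Y^{(s)}D_{s,j}&0\le j<J,\\0&j\in\{-1,J\}.\end{cases}\tag{6}$$

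The new weight $w_t>0$ is chosen so that

$$w_t=\int_0^1\langle Z_t,\tilde B(\tau)^{-1}\rangle\,d\tau.\tag{7}$$

The output is $B_t=\tilde B/\sqrt\xi$, evaluated at the end of the round.

Equation (7) matches the stability of the round to the penalty $w_t$ of the new summand $w_tH_t^{-1}/d$. For $d=1$, the sequence $\tilde B$ is exactly scalar SPM. System (6) lets each earlier summand keep growing, in its own geometry $H_s$, in the directions that later gradients use.

**Theorem 3.** *Both rules are well-defined policies. Rule 1 satisfies $F^\pi\le\sqrt2\,F^*$ on $1$-admissible inputs. Rule 2 satisfies $F^\pi\le6\xi(1+\lceil\log_2d\rceil)F^*$ on $\xi$-admissible inputs.*

Rule 1 keeps the range of $B_t$ inside the span of the observed gradients. This restriction is costly even offline.

**Theorem 4.** *For each $\theta\in(0,1/2)$ there are $\xi_\theta,c_\theta>0$ with the following property. For every $d\ge3$, there is a $\xi_\theta$-admissible input with $F^*>0$ on which every schedule satisfying $\operatorname{range}B_T\subseteq\sum_t\operatorname{range}Z_t$ costs at least $c_\theta d^\theta F^*$.*

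This also rules out any substitute for the running minimum. Suppose $\tilde H_t\preceq H_t\preceq K\tilde H_t$ with $\tilde H$ non-increasing. Rule 1, run on $\tilde H$ and divided by $\sqrt K$, then costs at most $\sqrt{2K}F^*$. On the input of Theorem 4, this forces $K=\Omega(d^{2\theta})$.

Our upper bounds for $\xi>1$ use the next lemma instead. The constraints $\sum_{t\ge s}Y_t\preceq H_s$ are dual to the offline problem. The lemma needs them only approximately and on average, which avoids any dependence on $T$.

**Lemma 1.** *Let $w_t\ge0$ and $Y_t\succeq0$ satisfy*
$$w_t^2\le\langle Z_t,C^{-1}\rangle\langle Y_t,C\rangle\quad\text{for all }C\succ0.\tag{8}$$
*Put $S=\sum_tw_t$ and $\Lambda_s=\max_{r\le s}\lambda_{\max}\big(H_r^{-1}\sum_{t\ge s}Y_t\big)$. Then*
$$S^3\le2(F^*)^2\sum_sw_s\Lambda_s.$$

By Cauchy–Schwarz, (8) holds for $w_t=\langle Z_t,B^{-1}\rangle$ and $Y_t=B^{-1}Z_tB^{-1}$, for any $B\succ0$. Theorem 2 needs two more lemmas.

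**Lemma 2.** *Suppose $\inf_\pi\mathbf E F^\pi\le\kappa\,\mathbf EF^*$ for every finitely supported distribution on $\xi$-admissible inputs of a common length. Then $\mathrm{CR}(d,\xi)\le\kappa$.*

**Lemma 3.** *Let $\mathcal S$ be a compact convex set of positive semidefinite matrices, and put $c(X)=\max_{H\in\mathcal S}\langle H,X\rangle$. Suppose some $\bar H\succ0$ satisfies $\bar H/\xi\in\mathcal S$ and $H\preceq\bar H$ for all $H\in\mathcal S$. Let $V_0,\dots,V_T\succeq0$ be a martingale on a finite probability space with $c(V_t)\le1$. Then there are adapted $X_t\succeq0$ with*
$$V_t\preceq\sum_{r\le t}X_r\ \text{ for all }t,\qquad\mathbf E\sum_tc(X_t)\le C_0\,m\log_+^2(d/m^2),$$
*where $C_0$ is universal.*

Theorems 1 and 4 are proved in Appendix B. Theorem 3 and the lemmas are proved in Appendix C.

**Proof of Theorem 2.** Fix a distribution as in Lemma 2, and let $\mathbf E_s$ denote expectation given the first $s$ rounds. For $\varepsilon>0$, minimize

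$$\mathbf E\sum_t\big(\langle Z_t,B_t^{-1}\rangle+\langle H_t,Q_t\rangle\big),\qquad B_t=\varepsilon I+\sum_{s\le t}Q_s,$$

over adapted $Q_t\succeq0$. The objective is smooth and coercive, so a minimizer exists. At the minimizer put

$$w_t=\langle Z_t,B_t^{-1}\rangle,\qquad Y_t=B_t^{-1}Z_tB_t^{-1},\qquad M_s=\mathbf E_s\sum_{t\ge s}Y_t.$$

The first-order conditions are $M_s\preceq H_s$ and $\langle H_s-M_s,Q_s\rangle=0$. The second gives $\mathbf E\sum_s\langle H_s,Q_s\rangle\le\mathbf E\sum_t\langle Y_t,B_t\rangle=\mathbf ES$. Hence this policy has

$$\mathbf EF^\pi\le2\mathbf ES+\varepsilon\,\mathbf E\operatorname{tr}H_1.\tag{9}$$

Now condition on the first $s$ rounds, and let $\mathcal S=\{H\succeq0:H\preceq H_r\text{ for all }r\le s\}$. Admissibility gives $H_t/\xi\in\mathcal S$, and hence $M_t/\xi\in\mathcal S$, for all $t\ge s$.

Write $\Lambda_s=\sum_{t\ge s}q^\top Y_tq$, where the random vector $q$ has $q^\top H_rq=1$ for some $r\le s$. Then $c(qq^\top)\le1$. By convexity of $c$, Lemma 3 applies to $V_t=\mathbf E_t[qq^\top]$, $t\ge s$, with $\bar H=H_s$. It gives

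$$\mathbf E_s\Lambda_s=\mathbf E_s\sum_{t\ge s}\langle Y_t,V_t\rangle\le\mathbf E_s\sum_{t\ge s}\langle M_t,X_t\rangle\le\xi\,\mathbf E_s\sum_{t\ge s}c(X_t)\le\rho,$$

where $\rho=C_0\,\xi m\log_+^2(d/m^2)$.

Since $w_s$ is adapted, $\mathbf E\sum_sw_s\Lambda_s\le\rho\,\mathbf ES$. Lemma 1 and Hölder's inequality yield $(\mathbf ES)^3\le2(\mathbf EF^*)^2\rho\,\mathbf ES$, so $\mathbf ES\le\sqrt{2\rho}\,\mathbf EF^*$. Let $\varepsilon\downarrow0$ in (9) and apply Lemma 2 with $\kappa=2\sqrt{2\rho}$. ∎

## 4 Application: Preconditioned Gradient Descent on Moving Domains

Let $\mathcal W_1,\mathcal W_2,\dots\subset\mathbb R^{d\times k}$ be compact convex sets that all contain a comparator $W^*$, such as confidence sets. Before round $t$, the learner is given $\mathcal W_t$ and a matrix $H_t\succ0$ with $(W-W')(W-W')^\top\preceq H_t$ for all $W,W'\in\mathcal W_t$. It starts at any $W_1\in\mathcal W_1$, and its regret is $R_T=\sum_t\langle G_t,W_t-W^*\rangle$.

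For example, take $k\ge d$ and the weighted spectral-norm ball $\mathcal W_t=\{W:4WW^\top\preceq H_t\}$. Then $\langle H_t,Q\rangle$ is exactly the squared diameter of $\mathcal W_t$ in $\|\cdot\|_Q$.

Define

$$\Gamma=\inf\ \sum_{s=1}^T\operatorname{tr}\Big[\Big(H_s^{1/2}\sum_{t\ge s}G_{t,s}G_{t,s}^\top\,H_s^{1/2}\Big)^{1/2}\Big],$$

where the infimum is over all decompositions $G_t=\sum_{s\le t}G_{t,s}$.

**Corollary 1.** *If $H_t\preceq\xi H_s$ for all $s<t$, then (1) with Rule 2 has $R_T\le6\xi(1+\lceil\log_2d\rceil)\,\Gamma$. If $\xi=1$, then (1) with Rule 1 has $R_T\le\sqrt2\,\Gamma$.*

*Proof.* Optimality of $W_{t+1}$ gives
$$2\langle G_t,W_{t+1}-W^*\rangle\le\|W_t-W^*\|_{B_t}^2-\|W_{t+1}-W^*\|_{B_t}^2-\|W_{t+1}-W_t\|_{B_t}^2.$$
Add $2\langle G_t,W_t-W_{t+1}\rangle$, apply (3), and sum over $t$. This proves (2).

Next, (3) implies $\langle G_tG_t^\top,(\sum_{s\le t}Q_s)^{-1}\rangle\le\sum_{s\le t}\langle G_{t,s}G_{t,s}^\top,Q_s^{-1}\rangle$. Also $\inf_{Q\succeq0}\{\langle M,Q^{-1}\rangle+\langle H,Q\rangle\}=2\operatorname{tr}[(H^{1/2}MH^{1/2})^{1/2}]$. Hence $F^*\le2\Gamma$, and Theorem 3 finishes the proof. ∎

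If $H_t$ is a fixed multiple of $I$, the choice $G_{t,1}=G_t$ recovers the usual bound for full-matrix AdaGrad and one-sided Shampoo. Other decompositions exploit the directions in which the domains have narrowed.

## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- K. I. Babenko. On conjugate functions. *Dokl. Akad. Nauk SSSR*, 1948.
- S. Bubeck, O. Dekel, T. Koren, Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. COLT, 2015.
- N. Buchbinder, J. Naor. Online primal-dual algorithms for covering and packing. *Math. Oper. Res.*, 2009.
- I. Cuculescu. Martingales on von Neumann algebras. *J. Multivariate Anal.*, 1971.
- J. Duchi, E. Hazan, Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 2011.
- N. Elad, S. Kale, J. Naor. Online semidefinite programming. ICALP, 2016.
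- S. R. Foguel. A counterexample to a problem of Sz.-Nagy. *Proc. AMS*, 1964.
- V. Gupta, T. Koren, Y. Singer. A unified approach to adaptive regularization in online and stochastic optimization. arXiv:1706.06569, 2017.
- G. H. Hardy, J. E. Littlewood. Some more theorems concerning Fourier series and Fourier power series. *Duke Math. J.*, 1936.
- S. Ito, T. Tsuchiya, J. Honda. Adaptive learning rate for follow-the-regularized-leader: competitive analysis and best-of-both-worlds. COLT, 2024.
- M. Junge. Doob's inequality for non-commutative martingales. *J. Reine Angew. Math.*, 2002.
- M. Junge, Q. Xu. On the best constants in some non-commutative martingale inequalities. *Bull. LMS*, 2005.
- T. Kesselheim, M. Molinaro, K. Patton, S. Singla. Online algorithms via minimax and posterior matching. Preprint, 2026.
- C. A. McCarthy, J. Schwartz. On the norm of a finite Boolean algebra of projections, and applications to theorems of Kreiss and Morton. *Comm. Pure Appl. Math.*, 1965.
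- H. B. McMahan, M. Streeter. Adaptive bound optimization for online convex optimization. COLT, 2010.
- F. Nazarov, G. Pisier, S. Treil, A. Volberg. Sharp estimates in vector Carleson imbedding theorem and for vector paraproducts. *J. Reine Angew. Math.*, 2002.
- A. Nikolov, H. Tang, J. Ullman. Online matrix factorization, online private query release, and online discrepancy minimization. arXiv:2605.08358, 2026.
- V. V. Peller. Estimates of functions of power bounded operators on Hilbert spaces. *J. Operator Theory*, 1982.
- N. Randrianantoanina. Non-commutative martingale transforms. *J. Funct. Anal.*, 2002.
- S. Xie, T. Wang, S. Reddi, S. Kumar, Z. Li. Structured preconditioners in adaptive optimization: a unified analysis. arXiv:2503.10537, 2025.

## Appendix A. Additional Related Work

**Adaptive preconditioning.** McMahan and Streeter (2010) proved $\sqrt2$-competitiveness against the best quadratic regularizer on certain fixed domains. Gupta et al. (2017) and Xie et al. (2025) treat a fixed trace penalty over structured cones. For constant $H_t$, Rule 1 is their full-matrix update.

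**Online covering.** Our problem is related to online covering (Buchbinder and Naor, 2009) and its semidefinite version (Elad et al., 2016), in which scalar variables increase over time. Nikolov et al. (2026) discuss the obstacles to using the exponential updates of that literature with matrix variables. System (6) is a Loewner-monotone substitute for such updates. Passing to a Bayesian problem and following the posterior mean of the optimum is a known technique (Bubeck et al., 2015; Kesselheim et al., 2026).

**Matrix martingales.** Lemma 3 is a variant of the noncommutative Doob inequality (Junge, 2002). Its proof uses the projections of Cuculescu (1971), arranged in dyadic layers as by Randrianantoanina (2002). We combine them with a log-determinant switching argument, similar to that of Abbasi-Yadkori et al. (2011). This combination replaces $\log d$ by $\log(d/m^2)$.

**Power-bounded operators.** The gap between approximate and exact monotonicity parallels the gap between power-bounded operators and contractions. The block-triangular maps in Appendix B are modeled on Foguel–Hankel operators (Foguel, 1964; Peller, 1982). Theorem 4 uses a conditional basis, in the spirit of McCarthy and Schwartz (1965). The combination of random signs with a truncated Hilbert matrix comes from Nazarov et al. (2002) and Junge and Xu (2005). Our addition is the tree construction, which makes such examples effective for the cost $\langle Z,B^{-1}\rangle$. By Theorem 3, they cannot be effective under monotone penalties.

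## Appendix B. Lower Bounds on the Competitive Ratio

### B.1 Inputs in moving coordinates

Let $A_2,\dots,A_T$ be random, possibly singular, $d\times d$ matrices with finitely many outcomes. We think of $A_t$ as acting on a state vector just before round $t$. Put $U_{ts}=A_t\cdots A_{s+1}$ and $U_{ss}=I$, and let $\mathbf E_s$ condition on $A_2,\dots,A_s$.

Fix deterministic matrices $\hat H_t\succ0$ and vectors $\hat g_t,\hat y_t$. For each outcome define

$$\hat F=\inf_{Q_1,\dots,Q_T\succeq0}\ \sum_t\Big[\hat g_t^\top\Big(\sum_{s\le t}U_{ts}Q_sU_{ts}^\top\Big)^{-1}\hat g_t+\langle\hat H_t,Q_t\rangle\Big].$$

**Lemma 4.** *Suppose that on every outcome*

- *(a) $U_{ts}^\top\hat H_tU_{ts}\prec\xi\hat H_s$ for all $s<t$, and*
- *(b) $\mathbf E_s\sum_{t\ge s}U_{ts}^\top\hat y_t\hat y_t^\top U_{ts}\prec\hat H_s$ for all $s$.*

*Then $\mathrm{CR}(d,\xi)\ge2\sum_t\langle\hat g_t,\hat y_t\rangle/\mathbf E\hat F$, also for randomized policies.*

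*Proof.* Replace each $A_t$ by $A_t+\varepsilon I$. For small $\varepsilon>0$ these matrices are invertible, and the strict inequalities persist. The infimum defining $\hat F$ may be restricted to $Q_t\succ0$, so $\hat F$ is upper semicontinuous in $\varepsilon$. It therefore suffices to treat invertible $A_t$.

With $U_t=U_{t1}$, set
$$H_t=U_t^\top\hat H_tU_t,\qquad g_t=U_t^{-1}\hat g_t,\qquad Z_t=g_tg_t^\top,\qquad y_t=U_t^\top\hat y_t.$$
This input is $\xi$-admissible by (a). The substitution $B_s-B_{s-1}=U_s^{-1}Q_sU_s^{-\top}$ shows that $F^*=\hat F$.

By (b), $\mathbf E_s\sum_{t\ge s}y_ty_t^\top\preceq H_s$. The increments of a policy are adapted, so its expected penalty is at least $\mathbf E\sum_ty_t^\top B_ty_t$. Then (3) gives $\mathbf EF^\pi\ge2\sum_t\langle\hat g_t,\hat y_t\rangle$. For a randomized policy, condition on its internal randomness. ∎

### B.2 The construction

The parameters are integers $n,L,R\ge1$ and $N\ge0$, and reals $a\ge0$ and $0<\delta\le\sqrt n$. Let $\phi_i=1/(i+1)$ for $0\le i<R$, and $\phi_i=0$ otherwise.

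A state is a triple $(z,r,x)$. Here $z$ and $r$ each consist of $L$ blocks in $\mathbb R^n$, and $x\in\mathbb R^L$. We need $(2n+1)L\le d$. Any remaining coordinates are set to zero at every step.

Take a complete binary tree with leaves at height $0$ and root at height $L+1$. Each vertex $v$ of height $1,\dots,L$ receives an independent label $\epsilon_v$, uniform on $E=\{\pm e_1,\dots,\pm e_n\}$. Visit the non-root vertices in post-order, giving each one round with $\hat H=I$. For a vertex $v$ of height $k$, do the following.

1. If $k\ge1$, then just before its round add $\delta\phi_{j-k}\langle\epsilon_v,r_k\rangle$ to $x_j$ for every $j\ge k$, and set $r_k=0$.
2. Just after its round, set $z=0$, and set $r_i=0$ and $x_i=0$ for all $i\le k$.

Before the round of each leaf, insert $N$ blocks of rounds, called *sales*. A sale has one round for each unit vector $u\in L^{-1/2}E^L$, in which
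$$\hat H=(I+a\bar u\bar u^\top)^{-1},\qquad\bar u=(u,0,0).$$
The state does not change within a sale. After its last round, $(z,r)$ is replaced by $(0,r+\chi z)$, where $\chi$ is an independent Bernoulli variable with mean $1/(1+a)$.

In the round of a *right* child of height $k\ge1$, set
$$\hat g=2^k\mu_k\,(0,0,e_k),\qquad\hat y=\tfrac13(0,0,e_k),\qquad\text{where }\mu_k=\delta\sum_{i=1}^k\phi_{k-i}.$$
In all other rounds $\hat g=\hat y=0$. There are $2^{L-k}$ right children of height $k$, so
$$2\sum_t\langle\hat g_t,\hat y_t\rangle=\tfrac23\,2^L\sum_{k=1}^L\mu_k.\tag{10}$$

We assign each sale to the leaf it precedes, and write $h(t)$ for the height of the vertex of round $t$.

**Lemma 5.** *Let $s<t$ be rounds that are not in the same sale, and let $k=\max_{s\le t'\le t}h(t')$. For $i>h(s)$, let $v_i$ be the ancestor at height $i$ of the vertex of round $s$. Put $r'=r+\chi z$ if $s$ lies in a sale with variable $\chi$, and $r'=r$ otherwise.*

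*Then $U_{ts}(z,r,x)$ has $r$-blocks $r'_i$ for $i>k$. Its $j$-th $x$-coordinate is*
$$x_j+\delta\sum_{h(s)<i\le k}\phi_{j-i}\langle\epsilon_{v_i},r'_i\rangle\tag{11}$$
*for $j>k$, and also for $j=k$ if $k>h(s)$ and $t$ is the round of $v_k$. All its other coordinates vanish.*

*Proof.* Use induction on $t$. Once round $s$, or the sale containing it, is over, $z$ is zero and later sales have no effect. In post-order, the running maximum $k$ increases exactly at the rounds of the ancestors $v_i$, each time by one. Operation 1 then adds the new term of (11), and operation 2 clears height $k$. Every other vertex has height at most $k$, so its operations read and clear only coordinates that are already zero. ∎

### B.3 Proof of Theorem 1

Set $L=nR$. If $a=0$, take $N=0$. Otherwise take $N$ so large that $(a/(1+a))^N\le1/(1+a)$.

**Condition (a).** The matrix $(\phi_{j-i})_{i\le k\le j}$ is entrywise dominated by a section of the Hilbert matrix $(1/(p+q+1))_{p,q\ge0}$. By Hilbert's inequality, its squared norm is less than $10$. The sum in (11) involves only the blocks $r'_i$ with $i\le k$, and these blocks are erased. Lemma 5 therefore gives
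$$\|U_{ts}(z,r,x)\|^2\le(1+10\delta^2)(\|r'\|^2+\|x\|^2).$$
For the state $\bar u$, only the blocks $k-R<i\le k$ enter (11), and each has squared norm at most $1/L$. Hence $\|U_{ts}\bar u\|^2\le1+10\delta^2R/L\le11$.

Since $\hat H_t\preceq I$, condition (a) follows from $\|U_{ts}\hat H_s^{-1}U_{ts}^\top\|<\xi$. By the two bounds above, it holds if
$$1+10\delta^2<\xi\quad(N=0),\qquad\qquad22n+11a<\xi\quad(N>0).\tag{12}$$
The second condition also covers rounds in the same sale, where $U_{ts}=I$.

**Condition (b).** By Lemma 5, $\langle\hat y_t,U_{ts}(z,r,x)\rangle$ vanishes unless $t=s$ or $t$ is the round of some $v_j$. Thus
$$9\sum_{t\ge s}\langle\hat y_t,U_{ts}(z,r,x)\rangle^2\le\sum_{j=1}^L\Big(x_j+\delta\sum_{h(s)<i\le j}\phi_{j-i}\langle\epsilon_{v_i},r'_i\rangle\Big)^2.$$
At round $s$, neither $\chi$ nor the labels $\epsilon_{v_i}$ have been used. The labels are independent, centered, and have covariance $I/n$. Since $\sum_i\phi_i^2\le2$ and $\delta^2\le n$, the conditional expectation of the right-hand side is at most
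$$\|x\|^2+2\,\mathbf E_s\|r'\|^2\le4\Big(\|x\|^2+\|r\|^2+\frac{\|z\|^2}{1+a}\Big)\le4\|(z,r,x)\|_{\hat H_s}^2.$$
As $4<9$, condition (b) holds.

**The offline cost.** For a leaf $\ell$, let $q_\ell\in E^L$ list the labels of its ancestors, so that $\|q_\ell\|^2=L$. Fix $\lambda>0$.

If some sale of $\ell$ has $\chi=1$, choose one such sale and take $Q=\lambda(q_\ell,0,0)(q_\ell,0,0)^\top$ in its round with $u=q_\ell/\sqrt L$. This costs $\lambda L/(1+a)$. Otherwise take $Q=\lambda(0,q_\ell,0)(0,q_\ell,0)^\top$ in the leaf's own round, at cost $\lambda L$. In both cases the chosen vector equals $(0,q_\ell,0)$ by the leaf's own round. The expected penalty per leaf is at most $2\lambda L/(1+a)$.

Consider the round of a right child $v$ of height $k\ge1$, with left sibling $v'$. By Lemma 5, the vectors of the $2^k$ leaves below $v'$ all have the same image $p$ in this round. The vectors of the $2^k$ leaves below $v$ all have image $p+\mu_k(0,0,e_k)$. So $\hat g$ is a signed sum of these $2^{k+1}$ images, and (3) bounds its stability term by $2^{k+1}/\lambda$. The total stability is at most $2^{L+1}L/\lambda$. With $\lambda=\sqrt{1+a}$, we obtain
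$$\mathbf E\hat F\le2^{L+1}L\Big(\frac1\lambda+\frac{2\lambda}{1+a}\Big)=\frac{6\cdot2^LL}{\sqrt{1+a}}.$$

Let $\gamma_R=\sum_{i=1}^R1/i$, so that $\gamma_R\ge\log_+(R+1)$. Since $\mu_k\ge\delta\gamma_R\min\{k/R,1\}$, we have $\sum_k\mu_k\ge\delta\gamma_RL/2$. Under (12), Lemma 4 and (10) give
$$\mathrm{CR}(d,\xi)\ge\tfrac1{18}\,\delta\sqrt{1+a}\,\log_+(R+1).\tag{13}$$

**Choice of parameters.** The case $\xi=1$ is trivial. Three cases remain.

- *$d\ge3$ and $1<\xi<48$.* Take $a=0$, $n=1$, $R=\lfloor d/3\rfloor$ and $\delta^2=(\xi-1)/48$. Then (12) holds, and (13) is $\Omega(\sqrt{\xi-1}\log_+d)$. This suffices because $m<48$.
- *$d\ge3$ and $\xi\ge48$.* Take $a=\xi/24$, $n=\delta^2=\lfloor\min\{\xi/48,\sqrt{d/3}\}\rfloor$ and $R=\lfloor d/(3n^2)\rfloor$. Then $(2n+1)L\le d$ and $22n+11a\le11\xi/12$. Also $n\ge m/96$ and $R+1>d/m^2$. So (13) is at least $\sqrt{\xi m}\log_+(d/m^2)/864$.
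- *$d\le2$.* A policy with finite ratio must choose $B_1=0$ on $(Z_1,H_1)=(0,I)$. Continuing with $(Z_2,H_2)=(I,\xi I)$ forces the ratio $\sqrt\xi$, which suffices. ∎

### B.4 Proof of Theorem 4

We use the following classical theorem (Hardy and Littlewood, 1936; Babenko, 1948). For $|\gamma|<1$, the projection onto nonnegative Fourier frequencies is bounded on $L^2([-\frac12,\frac12],|\omega|^\gamma d\omega)$.

Define a Hilbert norm on $\mathbb R^L$ by
$$\|r\|_\theta^2=\int_{-1/2}^{1/2}\Big|\sum_kr_ke^{2\pi\mathrm ik\omega}\Big|^2|\omega|^{2\theta}\,d\omega.$$
The theorem gives $\|r_{>k}\|_\theta\le C_\theta\|r\|_\theta$, uniformly in $k$ and $L$. Subtracting consecutive tails gives $|r_k|\le C'_\theta\|r\|_\theta$. For the all-ones vector, the exponential sum has modulus at most $\min\{L,1/|\omega|\}$, so $\|\mathbf 1\|_\theta^2=O_\theta(L^{1-2\theta})$.

Use the construction with $n=R=\delta=1$, $N=0$, $L=\lfloor d/3\rfloor$, and all labels fixed to $+1$. In every $\hat H_t$, replace $\|r\|^2$ by $\|r\|_\theta^2$. By Lemma 5, $U_{ts}$ only truncates $r$ and $x$, erases $z$, and possibly adds $r_k$ to $x_k$. Hence (a) holds with a constant $\xi_\theta$. The offline solution of Section B.3 gives
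$$\hat F\le\inf_{\lambda>0}2^{L+1}\big(L/\lambda+\lambda\|\mathbf 1\|_\theta^2\big)=O_\theta(2^LL^{1-\theta}).$$

The subspace of states $(0,0,x)$ is invariant under every $A_t+\varepsilon I$, and (b) holds strictly on this subspace. So for small $\varepsilon$, the input built in Lemma 4 has all $g_t$ in this subspace. The last step of that lemma applies to any schedule with range in it. By (10), such a schedule costs at least $\frac23L2^L$, whereas $0<F^*=O_\theta(2^LL^{1-\theta})$. ∎

## Appendix C. Omitted Proofs in Section 3

### C.1 Proof of Lemma 1

Assume $S>0$. Fix a positive definite schedule $C_{1:T}$ with stability $S'$, penalty $P$, and increments $\Delta_r=C_r-C_{r-1}$.

Consider a queue in which a job of size $\langle H_r,\Delta_r\rangle$ arrives at the start of round $r$. In round $s$, the server performs $\nu w_s$ units of work, or less if the queue empties, where $\nu=2P/S$. Let $\alpha_{rs}$ be the fraction of job $r$ done in round $s$, and let $\mathcal T$ be the set of rounds that end with an empty queue.

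Outside $\mathcal T$ the server works at full capacity. The total work is $P$, so $\sum_{t\notin\mathcal T}w_t\le S/2$. For $t\in\mathcal T$ we have $C_t=\sum_{r\le s\le t}\alpha_{rs}\Delta_r$. Therefore
$$\sum_{t\in\mathcal T}\langle Y_t,C_t\rangle\le\sum_{r\le s}\alpha_{rs}\Big\langle\sum_{t\ge s}Y_t,\Delta_r\Big\rangle\le\sum_{r\le s}\alpha_{rs}\Lambda_s\langle H_r,\Delta_r\rangle\le\nu\sum_sw_s\Lambda_s.$$
By (8) and Cauchy–Schwarz,
$$\frac{S^2}4\le\Big(\sum_{t\in\mathcal T}w_t\Big)^2\le S'\cdot\frac{2P}S\sum_sw_s\Lambda_s.$$
Use $4S'P\le F(C_{1:T})^2$ and take the infimum over $C_{1:T}$. ∎

### C.2 Proof of Lemma 2

Padding an input with rounds $(0,H_T)$ preserves admissibility and $F^*$, and cannot decrease $F^\pi$. So the hypothesis extends to inputs of mixed lengths.

A policy assigns a matrix $B(\sigma)$ to each admissible input $\sigma$, monotonically along prefixes. It satisfies
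$$\operatorname{tr}B(\sigma)\le F^\pi(\sigma)/\min_t\lambda_{\min}(H_t).\tag{14}$$
Let $\mathcal I$ be a finite prefix-closed set of admissible inputs. Let $\mathcal V\subset\mathbb R^{\mathcal I}$ consist of all vectors that dominate $(F^\pi(\sigma))_{\sigma\in\mathcal I}$ for some $\pi$. This set is nonempty and convex. It is closed by (14) and lower semicontinuity.

Suppose $(\kappa F^*(\sigma))_\sigma\notin\mathcal V$. Strict separation gives weights $p_\sigma\ge0$ with
$$\inf_{f\in\mathcal V}\sum_\sigma p_\sigma f_\sigma>\kappa\sum_\sigma p_\sigma F^*(\sigma).$$
Every $f\in\mathcal V$ is nonnegative, so we may increase the weights slightly to make them all positive. After normalization, this contradicts the hypothesis.

Thus some policy is $\kappa$-competitive on $\mathcal I$. Restrict each $B(\sigma)$ to the compact set given by (14) with $\kappa F^*$ in place of $F^\pi$. In the product of these sets, monotonicity and $\kappa$-competitiveness on a given input form a closed condition. Any finitely many such conditions can be met, so by Tychonoff's theorem all can be met at once. ∎

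### C.3 Proof of Lemma 3

Let $H^\circ$ maximize the determinant over $\mathcal S$. First-order optimality gives $c((H^\circ)^{-1})\le d$. Change coordinates so that $(H^\circ+\bar H/\xi)/2=I$. Then $I\in\mathcal S$, $\bar H\preceq2\xi I$ and $I\preceq2(H^\circ)^{-1}$. Hence
$$\operatorname{tr}X\le c(X)\le2\xi\operatorname{tr}X\quad(X\succeq0),\qquad c(I)\le2d.\tag{15}$$
Define the *cost* of an adapted non-decreasing process as the expected sum of $c$ over its increments, including its initial value. Cost is subadditive. We need a majorant of $V$ with small cost.

**Step 1: recording the martingale.** Record $V_0$. Afterwards, record $V_t$ whenever $V_t+I/m\not\preceq2(V'+I/m)$, where $V'$ is the previous record. Let $\bar V_t$ be the latest record at time $t$, and let $\Sigma_t$ be the sum of the records so far. Then
$$V_t\preceq2\bar V_t+I/m.\tag{16}$$

Put $f(V)=\log\det(I+mV)$, so that $0\le f(V_t)\le m$. If $\beta_i$ are the eigenvalues of $(I+mV')^{-1}(I+mV)$, then
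$$f(V')-f(V)+\langle\nabla f(V'),V-V'\rangle=\sum_i(\beta_i-1-\log\beta_i).$$
This quantity is nonnegative. For consecutive records it exceeds $1-\log2>0.3$.

Sum the identity over the successive recording times, truncated at $T$. The linear terms have mean zero by optional stopping. So the expected number of records is at most $1+m/0.3\le5m$, and $\Sigma$ has cost at most $5m$.

If $m=\sqrt d$, the majorant $2\Sigma_t+I/m$ has cost at most $12m$, and we are done. From now on let $m=\xi<\sqrt d$.

**Step 2: Cuculescu's projections.** Let $J=\lceil\log_2(d/m^2)\rceil$ and $\lambda_j=2^{-j}/m$ for $0\le j\le J$. Define $e^j_{-1}=I$ and $e^j_t=e^j_{t-1}-p^j_t$, where $p^j_t$ is the spectral projection of $e^j_{t-1}V_te^j_{t-1}$ for $(\lambda_j,\infty)$. Then $e^j_tV_re^j_t\preceq\lambda_jI$ for all $r\le t$, and
$$\lambda_j\,\mathbf E\operatorname{tr}(I-e^j_T)\le\mathbf E\sum_t\langle p^j_t,V_t\rangle=\mathbf E\langle I-e^j_T,V_T\rangle\le1.$$

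Let $P^j_t$ be the orthogonal projection onto $\sum_{i\le j}\operatorname{range}(I-e^i_t)$, and put $P^{J+1}_t=I$. These projections increase in both $j$ and $t$, and $\mathbf E\operatorname{tr}P^j_T\le2/\lambda_j$ for $j\le J$.

The range of $P^{j+1}_t-P^j_t$ lies in that of $e^j_t$, and these differences sum to $I-P^0_t$. By (4), for all $r\le t$,
$$(I-P^0_t)V_r(I-P^0_t)\preceq K_t:=(J+1)\sum_{j=0}^J\lambda_jP^{j+1}_t.\tag{17}$$
By (15), the process $\lambda_jP^{j+1}$ has cost at most $8m$ for $j<J$. For $j=J$ it has cost at most $2d\lambda_J\le2m$. So $K$ has cost at most $8m(J+1)^2$.

**Step 3: combining the two.** Write $P=P^0_t$. By (4), (16) and (17),
$$V_t\preceq2PV_tP+2K_t\preceq4P\bar V_tP+2P/m+2K_t.$$
Writing $P=I-(I-P)$, we also get $P\bar V_tP\preceq2\bar V_t+2K_t$ from (4) and (17). Since $P/m\preceq K_t$, it follows that $V_t\preceq8\Sigma_t+12K_t$. This majorant has cost at most $40m+96m(J+1)^2$. ∎

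### C.4 Proof of Theorem 3

**Rule 1.** The square root is operator monotone, so $B_t\succeq B_{t-1}$. By (5), the ranges of $Z_t$ and $B_{t-1}$ lie in that of $B_t$. We may therefore read $B_t^{-1}$ as a pseudo-inverse. Expanding $(B_t-B_{t-1})B_t^{-1}(B_t-B_{t-1})\succeq0$ gives
$$2\langle Z_t,B_t^{-1}\rangle=\langle H_t,B_t-B_{t-1}B_t^{-1}B_{t-1}\rangle\le2\langle H_t,B_t-B_{t-1}\rangle.$$
Put $H_{T+1}=0$ and $\Delta_t=H_t-H_{t+1}\succeq0$. Summation by parts gives $F^\pi\le2\sum_t\langle\Delta_t,B_t\rangle$.

With $M_t=B_tH_{t+1}B_t\succeq0$, equation (5) reads $2Z_t=B_t\Delta_tB_t+M_t-M_{t-1}$. For a positive definite schedule $C_{1:T}$, the inverses decrease, so $\sum_t\langle M_t-M_{t-1},C_t^{-1}\rangle\ge0$. Therefore
$$F(C_{1:T})\ge\sum_t\big\langle\Delta_t,\tfrac12B_tC_t^{-1}B_t+C_t\big\rangle\ge\sqrt2\sum_t\langle\Delta_t,B_t\rangle\ge F^\pi/\sqrt2.$$
The middle step uses $(B_t/\sqrt2-C_t)C_t^{-1}(B_t/\sqrt2-C_t)\succeq0$.

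**Rule 2 is well defined.** Fix a trial weight $w_t>0$. System (6) preserves $\sum_jD_{s,j}=I$, and every $\Phi_{s,j}$ is positive semidefinite.

For $j<J$, write $\Phi_{s,j}=KD_{s,j}+D_{s,j}K^\top$ with $K=D_{s,j}Y^{(s)}/2$. Variation of constants expresses $D_{s,j}$ as a congruence of its initial value plus an integral of congruences of $\Phi_{s,j-1}$. So $D_{s,j}\succeq0$. Also $D_{s,J}\succeq0$, since it only increases.

It follows that $I/d\preceq X_s\preceq2I$ and $\tilde B\succeq w_tH_t^{-1}/d$. The solution therefore exists on $[0,1]$ and depends continuously on $w_t$. The right-hand side of (7) tends to $0$ as $w_t\to\infty$. It stays bounded away from $0$ as $w_t\downarrow0$, because $Z_t\ne0$ and $\tilde B$ stays bounded. Hence (7) has a solution, and we take the smallest one. Finally, $\dot X_s=d^{-1}\sum_{j<J}2^j\Phi_{s,j}\succeq0$, so the output is a schedule.

**The cost of Rule 2.** Let $\int_s$ denote integration over the time intervals of rounds $s,\dots,T$, omitting rounds with $Z_t=0$. Put $b_s=\int_s\langle Y^{(s)},X_s\rangle$ and $S=\sum_tw_t$. The definition of $\tilde B$ and (7) give
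$$\sum_sw_sb_s=S.\tag{18}$$

Since $\tilde B$ increases within each round, the end-of-round values of $\tilde B$ have stability at most $S$. Creating the summand of round $s$ incurs penalty $w_s$. Because $D_{s,j}^2\preceq D_{s,j}$, we have $\operatorname{tr}\dot X_s\le\langle Y^{(s)},X_s\rangle$. Together with $H_t\preceq\xi H_s$, this bounds the penalty for the later growth of that summand by $\xi w_sb_s$. The total penalty is thus at most $2\xi S$. After division by $\sqrt\xi$,
$$F^\pi\le3\sqrt\xi\,S.\tag{19}$$

Let $Y_t=\int_0^1\tilde B^{-1}Z_t\tilde B^{-1}d\tau$, with $Y_t=0$ if $Z_t=0$. Then (8) holds by Cauchy–Schwarz. Two applications of (4) give
$$Y^{(s)}\preceq2J\sum_{j<J}\Phi_{s,j}+2D_{s,J}Y^{(s)}D_{s,J}.$$
The integral $\int_s\Phi_{s,j}$ equals the final value of $\sum_{i>j}D_{s,i}$, so it is at most $I$. Since $2^J\ge d$, we also have $\operatorname{tr}(D_{s,J}Y^{(s)}D_{s,J})\le\langle Y^{(s)},X_s\rangle$. Using $H_s\preceq\xi H_r$ for $r\le s$, we obtain
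$$\Lambda_s\le\xi\,\lambda_{\max}\Big(\int_sY^{(s)}\Big)\le2\xi(J^2+b_s).\tag{20}$$
Lemma 1 and (18) give $S\le2\sqrt{\xi(J^2+1)}\,F^*$. By (19), $F^\pi\le6\xi(J+1)F^*$. ∎

**Remark 2 (short horizons).** Modify Rule 2 so that round $s$ creates $s$ summands, one for each geometry $H_1,\dots,H_s$. Give each of them weight $w_s/s$ and depth $J_s=\lceil\log_2(ds)\rceil$, and let $b_s$ be their average. Then (18) and (19) still hold, while (20) improves to $\Lambda_s\le2(J_s^2+b_s)$. This policy has ratio at most $6\sqrt\xi\,(1+\lceil\log_2(dT)\rceil)$ on inputs of length $T$. The linear dependence on $\xi$ in Theorem 1 therefore requires long inputs when $\xi$ is large.
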